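\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ms}{m^{\star}}
\newcommand{\lb}{\bar{\lambda}}

\begin{document}
\pagestyle{plain}
\title{The Exact Trade-off Between Tests and Sparsity\\ in Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Quantitative Group Testing (QGT), $K$ defective items must be found among $N$, and each test counts the defective items in a pool. We determine, up to a factor $1+o(1)$, how many non-adaptive tests are needed for exact recovery with high probability when each item may join at most $\Delta$ tests. Whenever $K$, $N/K$ and $\Delta$ tend to infinity, at any relative rates, the answer is the solution $m$ of $m\,h(\min\{K\Delta/m,K\})=K\ln\frac NK$, where $h(\lambda)$ is the entropy of the Poisson law with mean $\lambda$. The lower bound holds for all designs. The matching designs are decoded in time $\mathcal O(K\log\frac NK)$ when $\Delta=\Omega(\log\frac NK)$, and in time $K(N/K)^{o(1)}$ otherwise. At the sparsity of the BCH-based sparse graph code of Karimi \emph{et al.}, they use a quarter as many tests. We also show that adaptivity lowers the leading constant if and only if $\Delta$ is of order $\log\frac NK$. It gives no first-order gain for sparser designs or for denser ones.
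\end{abstract}

\section{Introduction}
We study Quantitative Group Testing (QGT). A population of $N$ items contains $K$ defective ones, and a test on a pool of items returns the number of defective items in it. A strategy is \emph{non-adaptive} if all pools are fixed beforehand, and \emph{adaptive} if a pool may depend on earlier results. We ask for the whole defective set, and allow an error probability that tends to zero.

The number of tests is only one cost of a design. Another is the number $\Delta$ of tests that an item joins. It determines how finely a sample must be divided, how many counters an update touches, or how often an active user transmits. Sparse graph codes keep $\Delta$ small and decode quickly. For instance, Karimi \emph{et al.}~\cite{K1} place BCH codes at the right nodes of a bi-regular graph. They use about $1.19K\log_2\frac NK$ tests, about $2\log_2\frac NK$ tests per item on average, and $\mathcal O(K\log\frac NK)$ decoding time. Their constant comes from optimizing within one family of codes. We ask what the optimum is over \emph{all} designs of a given sparsity, and whether it can be reached with the same decoding time.

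\subsection{Related Work and Applications}
Without a sparsity constraint, non-adaptive QGT needs about $2K\ln(N/K)/\ln K$ tests~\cite{Dj,L75}. For $K=N^\theta$, this many suffice with dense random pools and exhaustive search~\cite{GHKL,FL}. Hahn-Klimroth and M\"uller~\cite{HM} came within a constant factor in polynomial time. Soleymani and Javidi~\cite{SJ} gave a faster decoder that loses a factor of order $\log\log K$. Among sparse designs, the scheme of~\cite{K1}, which builds on~\cite{SAF}, was followed by irregular graphs~\cite{K2} and spatially coupled LDPC codes~\cite{MGL}. These works evaluate particular ensembles and do not give a matching converse for their sparsity.

A bound on the tests per item has been studied for Boolean group testing~\cite{GGJZ,GHP}. There the counting bound is $e^{-1}K\Delta(N/K)^{1/\Delta}$, and~\cite{GHP} determines the non-adaptive optimum within a factor $e$, and sharply for $\theta>1/2$. We know of no corresponding published result for QGT.

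\subsection{Connection with Multiple-Access Coding}
The defective items can be viewed as users of an adder channel~\cite{CW}, each sending $\ln\frac NK$ nats with at most $\Delta$ pulses. An average test then contains at most $K\Delta/m$ defective items, which suggests the entropy of a Poisson law as the information per test. The channel coding theorem does not settle the matter. The number of users grows, they share one codebook, and every one of them must be decoded. Moreover, when $\Delta\ll\log\frac NK$, even one wasted pulse per user can multiply $m$ by an unbounded factor.

We draw on several known ideas: peeling~\cite{K1,SAF}, spatial coupling~\cite{CGHL,HM,MGL}, and decoding an index through longer and longer prefixes~\cite{CN,PS}. That binary tests can emulate integer weights goes back to~\cite{L65,CM,Bs}, and detecting matrices were combined with hashing in~\cite{SJ}. Lemma~\ref{lem:lines} is a version in which the emulated tests do not interfere and the column weight is controlled. Our results on adaptivity adapt the cooperation idea of Gaarder and Wolf~\cite{GW} and the dependence-balance idea of Hekstra and Willems~\cite{HW}.

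\subsection{Main Contributions}
We show that the optimal number of non-adaptive tests is $(1+o(1))\ms$, where
\begin{equation}\label{eq:three}
\ms\sim\begin{cases}
e^{-1}K\Delta\,(N/K)^{1/\Delta}, & \Delta\ll\log\frac NK,\\[3pt]
c(\delta)\,K\log_2\frac NK, & \Delta\sim\delta\log_2\frac NK,\\[3pt]
\dfrac{2K\ln\frac NK}{\ln\min\{\Delta/\ln\frac NK,\,K\}}, & \Delta\gg\log\frac NK,
\end{cases}
\end{equation}
and $c(\delta)$ is an explicit function (Table~\ref{tab}). The unconstrained threshold is the endpoint of this curve. In the second and third cases, our decoder has the same order of complexity as that of~\cite{K1}. We then prove that adaptive strategies beat $\ms$ by a constant factor in the second case, and only there.

\section{Problem Setup and Notation}
The defective set is a vector $\mathbf x\in\{0,1\}^N$ of weight $K$. A non-adaptive design is a possibly random matrix $\mathbf A\in\{0,1\}^{m\times N}$, and the decoder sees $\mathbf y=\mathbf A\mathbf x$.

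\begin{definition}
A strategy, adaptive or not, is \emph{$\Delta$-sparse} if no item ever joins more than $\Delta$ tests.
\end{definition}

Our upper bounds hold for each fixed $\mathbf x$, with high probability (w.h.p.) over the design. Our lower bounds hold for uniformly random $\mathbf x$. Time is counted in operations on words of $\mathcal O(\log N)$ bits, with random access to the tables that describe the design. Entropies are in nats, and $[n]=\{1,\dots,n\}$.

Put $b=\ln\frac NK$. Throughout, $K,b,\Delta\to\infty$. The function $h(u)=H(\Poi(u))$ is smooth, increasing and strictly concave for $u>0$, with
\begin{equation}\label{eq:h}
h(u)=\begin{cases}u\ln(e/u)+\mathcal O(u^2),&u\to0,\\ \frac12\ln(2\pi eu)+o(1),&u\to\infty;\end{cases}
\end{equation}
see~\cite{ALY}. Hence $h(u)/u$ decreases strictly from $\infty$ to $0$. Define $\lambda$, $\lb$ and $\ms$ by
\begin{equation}\label{eq:ms}
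\frac{h(\lambda)}{\lambda}=\frac b\Delta,\qquad \lb=\min\{\lambda,K\},\qquad \ms=\frac{Kb}{h(\lb)}.
\end{equation}
If $\lambda\le K$, then $\ms=K\Delta/\lambda$. We assume that $\Delta/b$ has a limit in $[0,\infty]$. For the number of tests this loses nothing, since one can pass to subsequences. There are then three regimes:
\[
\text{I: }\lambda\to0,\qquad \text{II: }\lambda\to\lambda_0\in(0,\infty),\qquad\text{III: }\lambda\to\infty .
\]
By~\eqref{eq:h}, they give the three cases of~\eqref{eq:three}.

We use a small constant $\alpha>0$. Constants in $\mathcal O(\alpha)$ depend at most on $\lambda_0$. Other implied constants may also depend on $\alpha$.

If $X_1,X_2,\dots$ are i.i.d.\ and $Z$ is independent of them, then
\begin{equation}\label{eq:conc}
j\mapsto H(X_1+\dots+X_j+Z)\ \text{ is concave.}
\end{equation}
Indeed, the $j$-th increment is $I(X_1;X_1+\dots+X_j+Z)$, which is non-increasing by data processing.

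\section{Proposed Algorithm}
\subsection{Building blocks}
A \emph{random partition into $M$ nodes} is a uniformly random injection of the items into $[M]\times[r]$, where $r=\lceil N/M\rceil$. The two coordinates are the \emph{node} and the \emph{local index} of the item. All lemmas are proved in the appendix.

The first block is a peeling code, used to collect the defective items that a main stage misses.

\begin{lemma}[Clean-up]\label{lem:clean}
Let $K'\to\infty$, $K'=o(N)$, $d\ge1$ and $A=\lceil\lceil N/(32K')\rceil^{1/d}\rceil$. There is a $4d$-sparse design with $128K'dA$ tests that w.h.p.\ recovers any fixed set of at most $K'$ items, in time $\mathcal O(K'dA)$.
\end{lemma}

The second is a code of constant size for a few users who are distinguished by tags.

\begin{lemma}[Inner code]\label{lem:inner}
Fix $t$ and $p\in(0,1)$, and let $\kappa=\lfloor(1-\alpha)sH(\Bin(t,p))/(t\ln2)\rfloor$. For each tag and each $\kappa$-bit string, draw independently a column of $s$ i.i.d.\ $\Ber(p)$ entries, conditioned to have weight at most $(1+\alpha)sp$. Fix at most $t$ distinct tags and a string for each. With probability tending to one as $s\to\infty$, no other choice of strings for these tags gives the same sum of columns.
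\end{lemma}

As an \emph{outer code} we use expander codes~\cite{SS}. For some $\rho=\rho(\alpha)>0$ and all large lengths, there is a systematic binary code of rate at least $1-\alpha$ that corrects a fraction $\rho$ of errors in linear time.

The third block emulates weighted tests. Let $P$ be a power of two, and fix distinct $u_1,\dots,u_W\in\mathbb F_P$. The \emph{points} are the $WP$ pairs $(u_i,v)$ with $v\in\mathbb F_P$. The \emph{lines} are the $P^2$ equations $v=au+c$. There is one test for each point and one for each line. Suppose that every item has been given a line and a weight in $\{0,\dots,W\}$. An item of weight $w$ \emph{marks} the points of its line over $u_1,\dots,u_w$. It joins the test of each point that it marks, and the test of each \emph{other} line through such a point.

\begin{lemma}[Weighted tests]\label{lem:lines}
Each item joins at most $WP$ of these $P^2+WP$ tests. The total weight of the defective items assigned to a line $\ell$ is
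\[
z_\ell=\sum_{p\in\ell}y_p-y_\ell .
\]
All $z_\ell$ can be computed in time $\mathcal O(P^2\log P)$.
\end{lemma}

\begin{example}
Let $P=W=2$, $u_1=0$ and $u_2=1$. A defective item of weight $2$ on the line $v=0$ joins the tests of $(0,0)$, $(1,0)$, $v=u$ and $v=u+1$. One of weight $1$ on $v=u$ joins the tests of $(0,0)$ and $v=0$. The formula gives $2+1-1=2$ for $v=0$, and $2+0-1=1$ for $v=u$. It gives $0$ for the other two lines.
\end{example}

\subsection{Encoding algorithm}
All random choices below are independent.

\emph{Regime I.} Choose integer constants $w$ and $G$ with $e(w!)^{1/w}/w\le1+\alpha$ and $w\le\alpha G$. Put
\[
R=\lceil e^{b/\Delta}\rceil,\qquad \mu=(1-\alpha)e/R,
\]
\[
k=\lceil(1+\alpha)K/G\rceil,\qquad Q=\lceil wk/\mu\rceil .
\]
Here $R\to\infty$. Label the items by a random injection into $[K]\times[R]^\Delta$. The first coordinate is the \emph{root}, and the others are \emph{digits}. Split the roots into $G$ nearly equal \emph{classes}.

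Let $J=\lfloor\sqrt{\min\{\Delta,R\}}\rfloor$, and split $\Delta$ into nearly equal integers $\Delta_1,\dots,\Delta_J$. A \emph{level-$j$ prefix} consists of a root and $\Delta_1+\dots+\Delta_j$ digits. Level $j$ has a block of $Q$ tests for each pair in $[G+w-1]\times[\lceil\Delta_j/w\rceil]$. For each $a=0,\dots,\Delta_j-1$, every level-$j$ prefix of class $g$ picks a uniform test in the block
\[
\bigl(g+(a\bmod w),\ \lfloor a/w\rfloor+1\bigr).
\]
We call $a\bmod w$ the \emph{offset} of this choice. An item joins the tests picked by its $J$ prefixes, so it joins exactly $\Delta$ tests.

\emph{Regime II.} Fix $\nu\in(0,\lambda_0)$ and put $\eta=1/(128(e^{1/\alpha}+2))$. Choose an integer $t>\max\{\nu,4/(\alpha^2\eta)\}$ with $H(\Bin(t,\nu/t))\ge(1-\alpha)h(\nu)$. This is possible by Poisson convergence and Fatou's lemma. Put $T=\lceil4t^2/\eta\rceil$. Apply Lemma~\ref{lem:inner} with $p=\nu/t$ and a constant $s$ so large that $\kappa\ge1/\alpha$ and the failure probability is at most $\rho/2$.

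Take a random partition into $M=\lceil K/((1-\alpha)t)\rceil$ nodes, and give each item a uniform tag in $[T]$. Encode its local index with the outer code, and cut the codeword into $J=\lceil\log_2r/((1-\alpha)\kappa)\rceil$ strings of $\kappa$ bits. Each node has one test per tag, containing its items with that tag. It also has $s$ tests for each round $j\in[J]$. In round $j$, an item uses the column of its tag and its $j$-th string, in a fresh inner code. Finally, append the design of Lemma~\ref{lem:clean} with $K'=\lceil\eta K\rceil$ and $d=\lceil\alpha b\rceil$.

\emph{Regime III.} Let $P$ be the largest power of two with $P^2\le\lb/\ln^3\lb$. Put $W=\lfloor P/\ln\lb\rfloor$ and $L=\ln W$, so that $L\sim h(\lb)\to\infty$. Put
\[
J=\lceil b/\sqrt L\rceil,\qquad\beta=b/J,\qquad t=\lfloor(1-\alpha)L/\beta\rfloor .
\]
Then $\beta\to\infty$ and $\sqrt L/2\le t\le L$. If $J>1$, then also $\beta\ge\sqrt L/2$ and $t\le2\sqrt L$. Take a random partition into $M=\lceil K/((1-\alpha)t)\rceil$ nodes, so that $r\le te^b$.

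Let $W_0=\lfloor W/2\rfloor$. In each of $J$ rounds, an item has a \emph{symbol} $v$ and the weight $W_0+\omega(v)$, where $\omega(v)$ is an integer in $[0,W_0/t)$.
\begin{itemize}
\item If $J=1$, the symbol is the local index, and the $\omega(v)$ are i.i.d.\ uniform.
\item If $J>1$, each item gets a uniform tag in $[\lceil L^4\rceil]$. Its symbol in round $j$ is its tag together with the $j$-th digit of its local index in base $\lceil r^{1/J}\rceil$. There are $n=e^{(1+o(1))\beta}$ symbols. Bose and Chowla~\cite{BC} give $n$ positive integers below $(2n)^t$ such that distinct multisets of $t$ of them have distinct sums. The same then holds for any fixed size below $t$. Since $(2n)^t=W^{1-\alpha+o(1)}$, these integers can serve as the $\omega(v)$.
\end{itemize}
In each round, split the nodes into groups of at most $P^2$. Identify the nodes of a group with distinct lines, and use the tests of Lemma~\ref{lem:lines}. Finally, append the design of Lemma~\ref{lem:clean} with $K'=\lceil K/L^2\rceil$ and $d=\lceil b\rceil$.

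\subsection{Decoding algorithm}
\emph{Regime I.} The \emph{multiplicity} of a prefix is the number of defective items that extend it. A prefix is \emph{true} if its multiplicity is positive, and \emph{false} otherwise. The decoder treats the levels in order, and within a level it treats the classes in order. The step for level $j$ and class $g$ is as follows.
\begin{enumerate}
\item The \emph{candidates} are the level-$j$ extensions of the true level-$(j-1)$ prefixes of class $g$. For $j=1$, all roots of the class are extended.
\item Subtract the contributions of the earlier classes from the level-$j$ tests. A candidate \emph{survives} if all its $\Delta_j$ tests still have a positive result.
\item The blocks with first coordinate $g$ now receive contributions from class $g$ only. While one of their tests contains exactly one undecided survivor, read off its multiplicity and subtract its contribution.
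\end{enumerate}
True prefixes always survive, so every multiplicity that is read off is correct. The step \emph{fails} if a survivor remains undecided.

\begin{lemma}\label{lem:step}
Fix labels for which each class has at most $k$ defective items. A step that is given the correct outputs of the earlier steps fails with probability $\mathcal O(1/R)+e^{-\Omega(\sqrt\Delta)}$.
\end{lemma}

\emph{Regime II.} Call a node \emph{good} if it has at most $t$ defective items and their tags are distinct. The tag tests identify the good nodes and the tags present in them. For each good node and each round, the decoder tries all of the constantly many assignments of strings to these tags. It declares an erasure if more than one fits. If at most $\rho J$ rounds are erased, the outer decoder returns the local indices, and the node is \emph{resolved}.

\emph{Regime III.} Lemma~\ref{lem:lines} gives the total weight $z$ of each node in each round. If the node has $i\le t$ defective items, then $\lfloor z/W_0\rfloor=i$. Otherwise $\lfloor z/W_0\rfloor>t$, and the node is skipped. In the first case, a table with $\mathcal O(tW)$ entries returns the multiset of symbols with total weight $z$, provided that it is unique. For $J=1$, only sets are considered, and the node is resolved if the set is unique. For $J>1$, uniqueness always holds, and the node is resolved if its tags are distinct, since they link the digits of different rounds.

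In Regimes II and III, every item reported so far is defective. The decoder subtracts these items from the clean-up tests and finds the others by Lemma~\ref{lem:clean}.

\section{Main Results}
Theorems~\ref{thm:ach} and~\ref{thm:time} give the performance of the proposed algorithm. Theorem~\ref{thm:conv} shows that its number of tests is optimal, and Theorem~\ref{thm:ad} locates the benefit of adaptivity. In all of them, $K,N/K,\Delta\to\infty$ and $\epsilon\in(0,1)$ is fixed.

\begin{theorem}\label{thm:ach}
For suitable constants, the proposed non-adaptive design is $\Delta$-sparse, has at most $(1+\epsilon)\ms$ tests, and recovers all defective items with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:time}
Its decoding time is $\mathcal O(K\log\frac NK)$ in Regimes II and III, and $K(N/K)^{o(1)}$ in Regime I.
\end{theorem}

\begin{theorem}\label{thm:conv}
Every non-adaptive $\Delta$-sparse design with at most $(1-\epsilon)\ms$ tests has error probability bounded away from zero, under any decoder.
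\end{theorem}

\begin{theorem}\label{thm:ad}
In Regimes I and III, Theorem~\ref{thm:conv} also holds for adaptive strategies. In Regime II, for every $\lambda_0$ there is a constant $\zeta>0$ such that an adaptive $\Delta$-sparse strategy succeeds w.h.p.\ with $(1-\zeta)\ms$ tests.
\end{theorem}

\section{Proofs of Main Theorems}
\subsection{Proof of Theorem~\ref{thm:ach}}
\emph{Regime I.} Since every $\Delta_j$ tends to infinity, the number of tests is
\[
\sum_{j}(G+w-1)\lceil\Delta_j/w\rceil Q=(1+\mathcal O(\alpha))\frac{K\Delta R}{e}.
\]
This is $(1+\mathcal O(\alpha))\ms$. The number of defective items in a class is hypergeometric with mean $(1+o(1))K/G$, so w.h.p.\ each class has at most $k$. By Lemma~\ref{lem:step} and the choice of $J$, the probability that one of the $GJ$ steps fails is $o(1)$. The true prefixes of level $J$ are the labels of the defective items.

\emph{Regime II.} We have $\ln r=b+\mathcal O(1)$, and so $Js\le(1+\mathcal O(\alpha))tb/h(\nu)$. In the clean-up stage, $A\le e^{1/\alpha}+2$ for large $N$. That stage therefore has at most $(1+o(1))\alpha Kb$ tests. The main stage has $M(T+Js)$ tests, and column weight at most $1+(1+\alpha)Js\nu/t$. Altogether, the number of tests and the column weight are at most
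\[
(1+\mathcal O(\alpha))\frac{Kb}{h(\nu)}\quad\text{and}\quad(1+\mathcal O(\alpha))\frac{b\,\nu}{h(\nu)},
\]
respectively. Choose $\nu\in(\lambda_0/2,\lambda_0)$ with $h(\lambda_0)<(1+\epsilon)h(\nu)$. Since $\nu/h(\nu)<\lambda_0/h(\lambda_0)=\lim\Delta/b$, both requirements hold for small $\alpha$.

Consider a defective item. The number of other defective items in its node is hypergeometric, with mean at most $(1-\alpha)t$ and variance at most $t$. Its node thus fails to be good with probability at most $1/(\alpha^2t)+t^2/T\le\eta/2$.

Reveal the positions and tags of the defective items one at a time. Transposing two positions affects two nodes, and changing a tag affects one. The Doob martingale of the number of defective items in good nodes therefore has increments $\mathcal O(t)$. By Azuma's inequality, w.h.p.\ at most $3\eta K/4$ defective items lie outside good nodes.

In a good node, the rounds are erased independently, each with probability at most $\rho/2$. As $J\to\infty$, the node is unresolved with probability $o(1)$. By Markov's inequality, this loses $o(K)$ further items w.h.p. Hence at most $K'$ defective items remain. Their set is independent of the clean-up design, so Lemma~\ref{lem:clean} applies.

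\emph{Regime III.} We have $M\ge\lb/L\gg P^2$ and $W=o(P)$. The main stage therefore has
\[
(1+o(1))JM=(1+\mathcal O(\alpha))Kb/L=(1+\mathcal O(\alpha))\ms
\]
tests. In the clean-up stage, $A\le eL^{2/b}+1=L^{o(1)}$, so it adds $o(Kb/L)$ tests. The column weight is at most $JP^2+4\lceil b\rceil=\mathcal O(b\lb/\ln^3\lb)$. This is $o(\Delta)$, because $\Delta\ge b\lb/h(\lb)$.

The node of a given defective item has more than $t$ defective items with probability $e^{-\Omega(t)}$, by the Chernoff bound for the hypergeometric law. Suppose that it has at most $t$. If $J>1$, two of their tags coincide with probability at most $t^2/L^4=\mathcal O(L^{-3})$. If $J=1$, then since $r\le te^b$, there are at most $e^{t(b+1)}=W^{1-\alpha+o(1)}$ competing sets of the same size. Each has the observed weight with probability at most $t/W_0$.

In both cases the item is missed with probability $\mathcal O(L^{-3})$. By Markov's inequality, w.h.p.\ at most $K/L^2$ items are missed, and Lemma~\ref{lem:clean} finds them.

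\subsection{Proof of Theorem~\ref{thm:time}}
In Regime I, level $j$ has $\mathcal O(KR^{\Delta_j})$ candidates, each with $\Delta_j$ tests. Since $\ln R\sim b/\Delta$ and $J\to\infty$, we have $R^{\Delta_j}=e^{o(b)}$. Also $\Delta\le b$ and $m=Ke^{o(b)}$. The total time is $Ke^{o(b)}$.

In Regime II, each of the $MJ=\mathcal O(Kb)$ inner decodings takes constant time. Each of the at most $K$ outer decodings takes time $\mathcal O(b)$.

In Regime III, Lemma~\ref{lem:lines} costs $\mathcal O(JM\log P)=\mathcal O(Kb)$ in total. The table look-ups and the linking cost $\mathcal O(KJ)=\mathcal O(Kb)$.

In the last two regimes, the subtraction costs $\mathcal O(Kd)$ and the clean-up costs $\mathcal O(K'dA)$. Both are $\mathcal O(Kb)$.

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $\mathbf x$ be uniform. We may fix the randomness of the strategy, and add empty tests so that $m=\lfloor(1-\epsilon)\ms\rfloor$. Note that $\binom NK\ge e^{Kb}$.

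In Regime I, the results are non-negative integers with sum at most $K\Delta$. For large $N$, the number of possible vectors $\mathbf y$ is thus at most
\[
\binom{m+K\Delta}{K\Delta}\le\Bigl(e+\frac{em}{K\Delta}\Bigr)^{K\Delta}\le\Bigl(1-\frac\epsilon2\Bigr)^{K\Delta}e^{Kb}.
\]
Hence the success probability tends to zero.

In Regimes II and III, we use the following theorem of Johnson~\cite{Jo}. If $Y$ takes non-negative integer values and $y!\,\Pr(Y=y)$ is log-concave, then $H(Y)\le h(\E Y)$. For a pool of size $n$, this sequence is proportional to
\[
\frac1{(n-y)!\,(K-y)!\,(N-n-K+y)!},
\]
which is log-concave. Also $\E y_i\le K$ and $\sum_i\E y_i\le K\Delta$, so that
\begin{equation}\label{eq:load}
\sum_i\E y_i\le\lb\,\ms .
\end{equation}
Since $h$ is increasing and concave with $h(0)=0$,
\[
H(\mathbf y)\le m\,h\Bigl(\frac{\lb\ms}{m}\Bigr)\le Kb\,\frac{(1-\epsilon)\,h(\lb/(1-\epsilon))}{h(\lb)} .
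\]
The last fraction has a limit below one, by strict concavity in Regime II and by~\eqref{eq:h} in Regime III. Since $H(\mathbf x)\ge Kb$, Fano's inequality finishes the proof.

\subsection{Proof of Theorem~\ref{thm:ad}}
\emph{Regime I.} The counting argument above applies to adaptive strategies without change.

\emph{Regime III.} Take $\mathbf x$ and $m$ as above. Inequality~\eqref{eq:load} still holds. Let $\pi_v$ be the current posterior probability that item $v$ is defective. The potential $\Phi=\sum_v\pi_v\ln\pi_v$ starts at $-Kb$ and is never positive.

Suppose that test $i$ changes $\pi$ to $\pi'$. Each $\pi_v$ is a martingale, so the expected increase of $\Phi$ is
\[
\E\sum_v\Bigl(\pi'_v\ln\frac{\pi'_v}{\pi_v}-\pi'_v+\pi_v\Bigr).
\]
All terms are non-negative. Over the tested pool, the $\pi'_v$ sum to $y_i$, and the $\pi_v$ sum to $u_i=\E[y_i\mid y_1,\dots,y_{i-1}]$. By the log-sum inequality, the terms of the pool add up to at least
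\[
y_i\ln(y_i/u_i)-y_i+u_i\ge(\sqrt{y_i}-\sqrt{u_i})^2 .
\]
It follows that $\sum_i\E(\sqrt{y_i}-\sqrt{u_i})^2\le Kb$.

Put $a_i=\E|y_i-u_i|$. Since $\E(\sqrt{y_i}+\sqrt{u_i})^2\le4\E y_i$, the Cauchy--Schwarz inequality and~\eqref{eq:load} give
\[
\sum_ia_i\le2\sqrt{Kb\,\lb\ms}=2\ms\sqrt{\lb\,h(\lb)} .
\]
Comparison with the law on $\mathbb Z$ proportional to $e^{-|y-u_i|/(1+a_i)}$ shows that $H(y_i\mid y_1,\dots,y_{i-1})\le\ln(4e(1+a_i))$. By Jensen's inequality,
\[
H(\mathbf y)\le m\bigl(\tfrac12+o(1)\bigr)\ln\lb\le(1-\epsilon+o(1))Kb,
\]
and Fano's inequality applies again.

\emph{Regime II.} The idea is to let two defective items occasionally enter a test together, which raises its entropy above the Poisson value. Coordinating them has a cost, but the next lemma shows that the cost is of second order, while the gain is of first order.

\begin{lemma}\label{lem:ent}
Let $V\sim\Poi(\lambda_0-2\theta)$. There is $\gamma>0$ such that, for independent summands and $\theta\to0$,
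\begin{align*}
H(V+\Bin(2,\theta))&=h(\lambda_0)+\mathcal O(\theta^2),\\
H(V+2\,\Ber(\theta))&=h(\lambda_0)+\gamma\theta+o(\theta).
\end{align*}
\end{lemma}

This yields an adaptive inner code. Each user holds a symbol. A test is a set of (user, symbol) pairs, and returns the number of its pairs that are held.

\begin{lemma}\label{lem:two}
There are $\hat h>h(\lambda_0)$ and an integer $n$ with the following property. For all $\alpha,\rho>0$ and all large even $s$, there is an alphabet of size at least $e^{(1-\alpha)s\hat h}$ such that $ns$ adaptive tests identify the independent uniform symbols of $n$ users with probability at least $1-\rho/2$. No pair ever joins more than $(1+\alpha)s\lambda_0$ tests.
\end{lemma}

Let $\eta$ be as before. Take a random partition into $\lceil4K/\eta\rceil$ nodes, and test each node once. By the martingale argument used for Theorem~\ref{thm:ach}, w.h.p.\ all but $\eta K/2$ defective items are alone in their nodes. Split these nodes into groups of $n$, discarding fewer than $n$ of them.

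Encode the local indices with the outer code. Cut the codewords into $J$ strings of the greatest length that fits in the alphabet of Lemma~\ref{lem:two}, so that $Js\le(1+\mathcal O(\alpha))b/\hat h$. For each node and each round, apply an independent uniform cyclic shift to the alphabet. Then run Lemma~\ref{lem:two} on each group and round, with fresh randomness and with the nodes as users.

The rounds of a group fail independently, each with probability at most $\rho/2$. So w.h.p.\ the outer decoder is correct for all but $o(K)$ nodes. Test each reported item individually, and keep it only if it is defective. Finish with the clean-up stage of Regime II.

This uses at most $(1+\mathcal O(\alpha))Kb/\hat h$ tests, and at most $(1+\mathcal O(\alpha))b\lambda_0/\hat h$ tests per item. Since $\hat h>h(\lambda_0)$, a small $\alpha$ gives the claim.

\section{Evaluation of $c(\delta)$}
Let $\Delta\sim\delta\log_2\frac NK$. By~\eqref{eq:ms}, the curve $c(\delta)$ has the parametric form
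\[
\delta=\frac{\lambda_0\ln2}{h(\lambda_0)},\qquad c(\delta)=\frac{\ln 2}{h(\lambda_0)},
\]
where $h(u)=u\ln(e/u)+e^{-u}\sum_{j\ge2}u^j\ln(j!)/j!$. Table~\ref{tab} lists some values. The function $c$ decreases strictly, and $c(\delta)\sim2/\log_2\delta$ as $\delta\to\infty$.

\begin{table}[h]
\centering
\scriptsize
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\lambda_0$&0.25&0.5&1&2&4&8&16\\\hline
$\delta$&0.281&0.374&0.531&0.813&1.329&2.266&3.961\\\hline
$c(\delta)$&1.122&0.747&0.531&0.407&0.332&0.283&0.248\\\hline
\end{tabular}
\caption{The optimal constant $c(\delta)$ at $\delta\log_2\frac NK$ tests per item.}
\label{tab}
\end{table}

\section{Comparison Results}
The scheme recommended in~\cite{K1} has left degree two and uses double-error-correcting BCH codes. Its leading constant is $1.194$, and its average column weight corresponds to $\delta=2$. The optimum at this sparsity is $c(2)\approx0.293$. It remains the optimum if only the average column weight is bounded, since~\eqref{eq:load} uses nothing more for non-adaptive designs. Conversely, the constant $1.194$ is already attainable at $\delta\approx0.27$, with about one seventh as many tests per item.

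Now let $K=N^\theta$ and $\Delta=K^a$ with $0<a\le1$. Then $\ms\sim\frac2a\frac{1-\theta}\theta K$. The design of~\cite{HM} has $a$ close to $1/4$ and uses about $8\frac{1+\sqrt\theta}{1-\sqrt\theta}\frac{1-\theta}\theta K$ tests. Theorem~\ref{thm:ach} removes the factor $\frac{1+\sqrt\theta}{1-\sqrt\theta}$ at that sparsity, and Theorem~\ref{thm:ad} shows that even adaptive strategies can do no better there.

These comparisons are asymptotic. The constants in our decoding time grow quickly as $\epsilon\to0$, and we make no claim about moderate $N$. We have not determined the sharp constant for bounded $\Delta$, the adaptive constant in Regime II, or the trade-off when no error is allowed.

\begin{thebibliography}{99}\footnotesize
\bibitem{K1} E. Karimi, F. Kazemi, A. Heidarzadeh, K. R. Narayanan, and A. Sprintson, ``Sparse graph codes for non-adaptive quantitative group testing,'' \emph{IEEE ITW}, 2019.
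\bibitem{Dj} A. G. Djackov, ``On a search model of false coins,'' in \emph{Topics in Information Theory}, 1975.
\bibitem{L75} B. Lindstr\"om, ``Determining subsets by unramified experiments,'' in \emph{A Survey of Statistical Design and Linear Models}, 1975.
\bibitem{GHKL} O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick, ``On the parallel reconstruction from pooled data,'' \emph{IEEE IPDPS}, 2022.
\bibitem{FL} U. Feige and A. Lellouche, ``Quantitative group testing and the rank of random matrices,'' arXiv preprint, 2020.
\bibitem{HM} M. Hahn-Klimroth and N. M\"uller, ``Near optimal efficient decoding from pooled data,'' \emph{COLT}, 2022; arXiv:2108.04342.
\bibitem{SJ} M. Soleymani and T. Javidi, ``A non-adaptive algorithm for the quantitative group testing problem,'' \emph{COLT}, 2024.
\bibitem{SAF} K. Lee, R. Pedarsani, and K. Ramchandran, ``SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes,'' \emph{IEEE ISIT}, 2016.
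\bibitem{K2} E. Karimi, F. Kazemi, A. Heidarzadeh, K. R. Narayanan, and A. Sprintson, ``Non-adaptive quantitative group testing using irregular sparse graph codes,'' \emph{Allerton}, 2019.
\bibitem{MGL} M. M. Mashauri, A. Graell i Amat, and M. Lentmaier, ``Low-density parity-check codes and spatial coupling for quantitative group testing,'' \emph{IEEE ISIT}, 2023.
\bibitem{GGJZ} V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{GHP} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan, ``Near optimal sparsity-constrained group testing: improved bounds and algorithms,'' arXiv:2004.11860.
\bibitem{CW} S.-C. Chang and E. J. Weldon, ``Coding for $T$-user multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{CGHL} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Optimal group testing,'' \emph{COLT}, 2020.
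\bibitem{CN} M. Cheraghchi and V. Nakos, ``Combinatorial group testing and sparse recovery schemes with near-optimal decoding time,'' \emph{FOCS}, 2020.
\bibitem{PS} E. Price and J. Scarlett, ``A fast binary splitting approach to non-adaptive group testing,'' \emph{RANDOM}, 2020.
\bibitem{L65} B. Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canad. Math. Bull.}, 1965.
\bibitem{CM} D. G. Cantor and W. H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, 1966.
\bibitem{Bs} N. H. Bshouty, ``Optimal algorithms for the coin weighing problem with a spring scale,'' \emph{COLT}, 2009.
\bibitem{GW} N. T. Gaarder and J. K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem{HW} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, 1989.
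\bibitem{ALY} J. A. Adell, A. Lekuona, and Y. Yu, ``Sharp bounds on the entropy of the Poisson law and related quantities,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{SS} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{BC} R. C. Bose and S. Chowla, ``Theorems in the additive theory of numbers,'' \emph{Comment. Math. Helv.}, 1962.
\bibitem{Jo} O. Johnson, ``Log-concavity and the maximum entropy property of the Poisson distribution,'' \emph{Stochastic Process. Appl.}, 2007.
\bibitem{Ga} R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, 1985.
\end{thebibliography}

\appendix[Proof of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Take four independent random partitions into $M=32K'$ nodes. Write each local index with $d$ digits in base $A$, and give each node one test for each digit position and digit value. The tests of a node reveal its number of defective items, and identify the item if there is exactly one. Peel such items repeatedly. With a queue, this takes time $\mathcal O(MdA)$.

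If peeling stops early, some set of $s\ge2$ defective items has no member that is alone among them in its node, in any of the partitions. Place these items one at a time. In each partition, at least $s/2$ of them must fall in a node used by an earlier one. Each does so with conditional probability at most $sr/(Mr-s)\le2s/M$. One partition therefore has this property with probability at most $2^s(2s/M)^{s/2}=(s/4K')^{s/2}$. The failure probability is at most
\[
\sum_{s=2}^{K'}\Bigl(\frac{eK'}s\Bigr)^s\Bigl(\frac s{4K'}\Bigr)^{2s}=\sum_{s=2}^{K'}\Bigl(\frac{es}{16K'}\Bigr)^s=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
For large $s$, the conditioning at most doubles the probability of any column. Let $H_j=H(\Bin(j,p))$, and let $P_j$ be the law of $s$ i.i.d.\ copies of $\Bin(j,p)$. By~\eqref{eq:conc}, $H_j\ge jH_t/t$ for $j\le t$.

Fix $j\ge1$ of the tags, and let $\mathbf z$ be the sum of their true columns. By the law of large numbers, $P_j(\mathbf z)\le e^{-(1-\alpha/2)sH_j}$ with probability tending to one. At most $2^{\kappa j}\le e^{(1-\alpha)sH_j}$ assignments differ from the true one at exactly these tags. Their columns at these tags are independent of $\mathbf z$, and sum to $\mathbf z$ with probability at most $2^jP_j(\mathbf z)$. The total is at most $2^je^{-\alpha sH_j/2}\to0$. There are at most $2^t$ sets of tags.
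\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lines}]
Each point lies on $P$ lines, and two distinct lines share at most one point. So an item of weight $w$ joins $w+w(P-1)$ distinct tests. An item on $\ell$ contributes $w$ to $\sum_{p\in\ell}y_p$ and nothing to $y_\ell$. Any other item marks at most one point of $\ell$, and joins the test of $\ell$ exactly when it does. This proves the formula.

Let $f(u,v)$ be the result at the point $(u,v)$, extended by zero to $\mathbb F_P^2$, and let $F(a,c)=\sum_uf(u,au+c)$. With $\chi(v)=(-1)^{\mathrm{Tr}\,v}$,
\[
\sum_cF(a,c)\chi(\xi c)=\sum_{u,v}f(u,v)\chi(a\xi u+\xi v).
\]
The right side is a Walsh--Hadamard coefficient of $f$. Thus one transform of size $P^2$ and $P$ inverse transforms of size $P$ compute $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $D=\Delta_j\ge\lfloor\sqrt\Delta\rfloor$ and $d=\lceil D/w\rceil$. After the subtraction, a block at offset $o$ receives contributions only from classes $g,\dots,g+o$. It therefore has at most $(o+1)k$ positive tests. The choices of a false candidate are independent of the results, so it survives with probability at most
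\[
\sigma=\prod_{a=0}^{D-1}\frac{((a\bmod w)+1)k}{Q}\le\mu^D\Bigl(\frac{w!}{w^w}\Bigr)^{\lfloor D/w\rfloor}.
\]
By the choice of $w$ and $\mu$, we have $R^D\sigma\le\xi$, where $\xi=e^w(1-\alpha^2)^D\to0$. There are at most $kR^D$ candidates. The number $F$ of false survivors thus has mean at most $\xi k$.

If the step fails, the undecided survivors form a \emph{stopping set}: in each of the $d$ blocks at offset zero, no test contains exactly one of them.

We first exclude large stopping sets. Let $C$ count the true prefixes of class $g$ that share their test in the first such block with another true prefix of the class. Then $\E C\le k^2/Q\le\mu k$. Every other true member of a stopping set shares that test with a false survivor, and different members need different false survivors. A stopping set therefore has size at most $2F+C$. This exceeds $k/16$ with probability at most $16(2\xi+\mu)$.

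Now fix $s\le k/16$ candidates, of which $f$ are false, and consider one block at offset zero. Reveal the choices of the true members, then those of the other true prefixes, and then those of the false members. In a stopping set, at least $s/2$ members repeat the test of an earlier member. A true member repeats with conditional probability at most $s/Q\le s/k$. A false member repeats with conditional probability at most $(k/Q)(s/k)$. If it does not repeat, it must still hit a positive test, which has probability at most $k/Q$. The block therefore meets the requirements with probability at most
\[
(k/Q)^f\,2^s(s/k)^{s/2}.
\]
Different blocks are independent. Including the other offsets, the fixed set is a stopping set of survivors with probability at most $\sigma^f(4s/k)^{ds/2}$. The expected number of stopping sets of size $s$ is then at most
\begin{align*}
\sum_{f=0}^s\frac{k^{s-f}(\xi k)^f}{(s-f)!\,f!}\Bigl(\frac{4s}k\Bigr)^{ds/2}
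&\le\Bigl(\frac{2ek}s\Bigr)^s\Bigl(\frac{4s}k\Bigr)^{ds/2}\\
&\le(32e\,2^{-d})^s .
\end{align*}
The sum over $s$ is $\mathcal O(2^{-d})$. Finally, $\mu=\mathcal O(1/R)$, and both $\xi$ and $2^{-d}$ are $e^{-\Omega(\sqrt\Delta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
Let $Z$ be either $\Bin(2,\theta)$ or $2\,\Ber(\theta)$, and let $Z_0\sim\Poi(2\theta)$. Put $Y=V+Z$ and $Y_0=V+Z_0\sim\Poi(\lambda_0)$. Since $\E Y=\E Y_0$,
\[
H(Y)-h(\lambda_0)=\E\ln Y!-\E\ln Y_0!-D(Y\|Y_0).
\]
The ratio $\Pr(Y=y)/\Pr(Y_0=y)$ equals
\[
e^{2\theta}\sum_{i\le\min\{2,y\}}\Pr(Z=i)\frac{y!}{(y-i)!}\frac{(\lambda_0-2\theta)^{y-i}}{\lambda_0^{y}},
\]
which is $1+\mathcal O(\theta(1+y)^2)$. Relative entropy is at most the $\chi^2$-divergence, so $D(Y\|Y_0)=\mathcal O(\theta^2)$.

Let $\phi(v,i)=\ln(v+i)!-\ln v!-i\ln(v+1)$. It vanishes for $i\le1$, and $0\le\phi(v,i)\le i^2$. Since $\E Z=\E Z_0$,
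\begin{align*}
\E\ln Y!-\E\ln Y_0!&=\E\phi(V,Z)-\E\phi(V,Z_0)\\
&=\Pr(Z=2)\,\E\ln\tfrac{V+2}{V+1}+\mathcal O(\theta^2).
\end{align*}
Here $\Pr(Z=2)$ is $\theta^2$ or $\theta$, respectively. The lemma follows with $\gamma=\E\ln\frac{Y_0+2}{Y_0+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $Z\sim\Bin(2,p)$, $Y_1=V_1+Z$ and $Y_2=V_2+2\,\Ber(q)$, where $V_1$ and $V_2$ are Poisson with means $\lambda_0-2p$ and $\lambda_0-2q$. By Lemma~\ref{lem:ent}, $H(Y_2)-H(V_2)=\mathcal O(q)$. Take $q$ to be a small constant multiple of $p$, and then take $p$ small. We obtain
\begin{gather}
H(Y_2)-H(V_2)<2p\ln2<H(\Ber(q)),\label{eq:a}\\
\hat h:=\tfrac12\bigl(H(Y_1)+H(Y_2)\bigr)-p^2\ln2>h(\lambda_0).\label{eq:b}
\end{gather}
Now replace each $V_i$ by a sum of $t$ i.i.d.\ Bernoulli variables with the same total mean. Entropy is continuous on laws on $\{0,1,\dots\}$ with bounded mean, so~\eqref{eq:a} and~\eqref{eq:b} persist for some finite $t$. Let $n=t+2$. Call two of the users the \emph{pair}, and the others \emph{ordinary}. We use two phases of $s'=s/2$ tests.

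We apply the multiple-access coding theorem~\cite{Ga}. Suppose that a memoryless channel has independent inputs $X_i$, and that the rates satisfy $\sum_{i\in S}R_i<I(X_S;Y\mid X_{S^c})$ for all non-empty $S$. Then i.i.d.\ random codebooks have an exponentially small error probability. We send the zero word in place of any codeword whose weight exceeds $1+\alpha$ times its mean. This adds an exponentially small term to the error.

\emph{Phase 1.} The symbols of the pair are binary words $\mathbf a,\mathbf a'$ of length $s'$ and weight $\lfloor ps'\rfloor$, used directly as columns. The ordinary users employ random codebooks with the Bernoulli law that defines $V_1$. If $\mathbf a$ and $\mathbf a'$ were i.i.d.\ $\Ber(p)$, they would act as memoryless noise $Z$. By~\eqref{eq:conc}, any equal rates with sum below $H(Y_1)-H(Z)$ would then be achievable. Conditioning on the two weights multiplies the error probability by only a polynomial in $s'$. So we learn the first messages of the ordinary users, and hence $\mathbf a+\mathbf a'$.

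\emph{Phase 2.} It remains to learn $\mathbf a$ on the at most $2ps'$ coordinates where $\mathbf a+\mathbf a'$ equals one. Given the sum, this pattern is a function of $\mathbf a$ alone, and also of $\mathbf a'$ alone. Assign a random $\Ber(q)$ codeword to each pattern. For either user of the pair, each symbol consistent with the sum uses the codeword of its pattern, and the other symbols are left out. The pair thus acts as one user with input $2\,\Ber(q)$ and rate at most $2p\ln2$.

The ordinary users send second messages with the law that defines $V_2$, at equal rates with sum below $H(Y_2)-2p\ln2$. By~\eqref{eq:conc}, the rate conditions need checking only for the pair alone, for all ordinary users, and for everyone. The first two follow from~\eqref{eq:a}, and the third from the choice of rates.

Since $H(Z)=2H(\Ber(p))-2p(1-p)\ln2$, the total information in the symbols, divided by $s'$, can be made arbitrarily close to
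\[
2H(\Ber(p))+H(Y_1)-H(Z)+H(Y_2)-2p\ln2=2\hat h .
\]
The weight bounds of the $n$ users add up to at most $(1+\alpha)s\lambda_0$, whether or not Phase 1 is decoded correctly. Repeat the procedure $n$ times with new symbols, shifting the roles cyclically. Each user then plays every role once, which gives the stated alphabet size and weight bound with $ns$ tests. The error probability tends to zero as $s\to\infty$.
\end{proof}

\end{document}
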